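\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{How Far to Trust: On Calibration in ML-based Resource Allocation over Correlated Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raina \emph{et al.} determined the outage probability (OP) of greedy resource allocation with a perfectly calibrated predictor and independent resources. With many resources it equals $\mu$, the mean confidence of an accepted resource, and so never exceeds the classification threshold $q_{th}$. We remove the independence assumption for channels generated by jointly Gaussian vectors, including Rayleigh and Rician fading. Let $\lambda$ bound the eigenvalues of the correlation across resources, and let $p$ be the acceptance probability. We first give two-sided bounds, for any number of resources, that reduce to the known formula under independence. For separable correlation, we then show that the worst case is governed by $x=(\lambda-1)p\ln(1/\mu)$: as $x\to\infty$ with $p$ bounded away from one, the largest possible OP is $(1+o(1))\mu x/\ln x$. Hence the best guarantee that calibration provides at threshold $q_{th}$ is $(\lambda-1+o(1))\,q_{th}\ln(1/q_{th})/\ln\ln(1/q_{th})$, and the constant is exact for every $\lambda>1$. When acceptances are rare and pairwise correlations stay below one, the guarantee $(1+o(1))\mu$ holds if and only if $x\to0$. Under an explicit further condition, the whole formula for independent resources is asymptotically exact. The bounds are uniform over predictors and observation window lengths.
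\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{}predictor has rejected nine subcarriers and gives the tenth a failure probability of 0.01. Should the user still believe that number? If the subcarriers fade independently and the predictor is \emph{calibrated}, the answer is yes. Calibration makes the score correct on average, and the nine rejections say nothing about the tenth channel. This is the basis of the main theorem of Raina \emph{et al.}~\cite{raina} on machine learning (ML)-based allocation, and of their rule of setting the classification threshold to the desired outage probability (OP).

Neighboring subcarriers and antenna ports, however, are usually correlated. The rejections then carry information, and calibration on each resource does not control it. If the predictor's mistakes tend to occur just when every other resource is rejected, the allocator will select those mistakes far more often than their frequency suggests. This paper determines how large that effect can be and when it disappears.

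\subsection{Related Work}
\subsubsection{ML-assisted Resource Allocation}
Simmons \emph{et al.}~\cite{simmons} introduced the greedy scheme and derived its OP for independent and identically distributed (i.i.d.) resources. Theorem~1 of~\cite{raina} evaluates this OP under perfect calibration. Molaei \emph{et al.}~\cite{molaei} extended the framework to users who need several resources, again assuming independence. Outage under correlation has been analyzed for selection of the strongest channel, for example in fluid antenna systems~\cite{wu}. There the selection statistic is explicit, whereas ours is an arbitrary calibrated function.

\subsubsection{Calibration under Selection}
It is known that selection can destroy calibration~\cite{mcmahan}. Somani \emph{et al.}~\cite{somani} express the resulting bias as a covariance and give conditions under which it vanishes. In multiple testing, Lei~\cite{lei} and Lyu and Wang~\cite{lyu} study the analogous question of how much Gaussian dependence inflates the false discovery rate. We know of no earlier result that determines the worst-case OP of a calibrated predictor from the correlation between resources.

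\subsubsection{Gaussian Decoupling}
We use the Gaussian H\"older inequalities of Chen, Dafnis and Paouris~\cite{cdp}; an earlier decoupling inequality appears in~\cite{kls}. They lead quickly to our first theorem, but that argument misses the true order of the worst case. The sharp bound also uses the semi-log-convexity of Gaussian averages, a property exploited in another setting by Eldan and Lee~\cite{eldan}. Poisson limits for Gaussian exceedances go back to Berman~\cite{berman}. Combining Gaussian H\"older inequalities with the method of moments, as in our Lemma~\ref{lem:poisson}, was done earlier by Zhao and Feng~\cite[Prop.~C.6]{zhao}.

\subsection{Contributions}
\begin{enumerate}
\item We bound the OP from both sides for any Gaussian correlation and any number of resources. Under independence the bounds coincide and give~\cite[Thm.~1]{raina}.
\item For separable correlation, we find the worst-case OP with its exact leading constant. Setting the threshold equal to the target OP can fail by an unbounded factor, however close the eigenvalue bound is to its value under independence.
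\item For rare acceptances, we give a necessary and sufficient condition for the guarantee of~\cite{raina} to survive correlation to first order, and a sufficient condition for its exact formula to do so.
\item We deduce that the threshold rule of~\cite{raina} is asymptotically valid for every fixed, nondegenerate, separable Rayleigh model with bounded eigenvalues.
\end{enumerate}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:method} describes the tools. Section~\ref{sec:demo} presents the extremal system and a design example, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{System Model}\label{sec:model}
We keep the single-user system of~\cite{simmons,raina} and change only the joint law of the resources.

\subsection{Channel Model for Correlated Resources}
There are $n\le\infty$ resources. The $k$ past and $l$ future channel samples of resource $j$ are a fixed measurable function of a vector $X_j\sim\mathcal{CN}(0,I_d)$. Linear functions give Rayleigh fading and affine ones give Rician fading. The $X_j$ are jointly circular Gaussian, with joint covariance
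\begin{equation}\label{eq:lambda}
\Gamma\preceq\lambda I .
\end{equation}
For $n=\infty$, such inequalities refer to all finite principal submatrices. Any distribution of channel samples is a measurable image of a Gaussian one, so the case $\Gamma=I$ contains every i.i.d.\ model.

The system is \emph{separable} if $\EE[X_iX_j^*]=r_{ij}I_d$ for a correlation matrix $\Sigma=(r_{ij})$. For Rayleigh fading, this is the usual Kronecker model, in which the correlation is a product of a temporal factor and a factor across resources. Condition~\eqref{eq:lambda} then reads $\Sigma\preceq\lambda I$. Since $\Sigma^2\preceq\lambda\Sigma$, it implies
\begin{equation}\label{eq:row}
\sum_{i\ne j}|r_{ij}|^2\le\lambda-1\qquad\text{for every }j.
\end{equation}

\subsection{ML-based Resource Allocation}
Let $\cO_j$ be the event that the capacity of the future samples of resource $j$ is below the rate threshold $\gamma_{th}$. One predictor, applied to the past samples of each resource, returns a confidence $Q_j\in[0,1]$. Throughout, it is \emph{perfectly calibrated}: $\PP[\cO_j\mid Q_j]=Q_j$. Resource $j$ is \emph{accepted} on the event $\cA_j=\{Q_j\le q_{th}\}$. Put
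\begin{equation}
P=\EE[Q_j],\qquad p=\PP[\cA_j],\qquad \mu=\EE[Q_j\mid Q_j\le q_{th}]\le q_{th}.
\end{equation}
We exclude trivial cases by assuming $0<p<1$ and $\mu>0$. Calibration gives $\PP[\cO_j]=P$, and the event $\cB_j=\cA_j\cap\cO_j$ of a mistaken acceptance has probability $p\mu$.

\subsection{Greedy Resource Allocation}
The user takes the first accepted resource, or resource $n$ if there is none. Extend a finite system by independent resources, let $\tau$ be the first accepted index, and set $b_j=\PP[\cB_j,\ \tau\ge j]$. The OP is
\begin{equation}\label{eq:OP}
P_n=\sum_{j<n}b_j+\PP[\cO_n,\ \tau\ge n],\qquad P_\infty=\sum_{j\ge1}b_j .
\end{equation}
For independent resources, \cite[Thm.~1]{raina} states that these equal
\begin{equation}\label{eq:iid}
P_n^{\rm iid}=P(1-p)^{n-1}+\mu\bigl(1-(1-p)^{n-1}\bigr),\qquad P_\infty^{\rm iid}=\mu .
\end{equation}
Our problem is to find what replaces~\eqref{eq:iid} under~\eqref{eq:lambda}.

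\section{On the Impact of Correlation}\label{sec:main}
\subsection{Main Results}
Write $\Delta_n=[P(1-p)^{n-1}]^{1/\lambda}$ and $\Delta_\infty=0$. This term accounts for falling back on the last resource. The first theorem is explicit and does not need separability.

\begin{thm}\label{thm:general}
For every system satisfying~\eqref{eq:lambda} and every $n\le\infty$,
\begin{align}
P_n&\le\Delta_n+\mu\bigl(1-(1-p)^{n-1}\bigr)+(\lambda-1)\,\mu\ln\frac{e}{p\mu},\label{eq:up1}\\
P_n&\le\Delta_n+\lambda\mu\ln\frac{e}{\lambda\mu}\qquad\text{if }\lambda\mu\le1.\label{eq:up2}
\end{align}
If also $\Gamma\succeq\lambda_-I$ with $\lambda_->0$, then
\begin{equation}\label{eq:low1}
P_n\ge\bigl[P(1-p)^{n-1}\bigr]^{1/\lambda_-}+\sum_{j<n}\bigl[p\mu(1-p)^{j-1}\bigr]^{1/\lambda_-}.
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:general}.\end{IEEEproof}

For $\lambda=\lambda_-=1$, the right-hand sides of~\eqref{eq:up1} and~\eqref{eq:low1} both equal~\eqref{eq:iid}. For $\lambda>1$, the upper bounds lose a logarithm. Our main theorem identifies the true loss in terms of
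\begin{equation}
x\triangleq(\lambda-1)\,p\,\ln(1/\mu).
\end{equation}

\begin{thm}\label{thm:sharp}
Fix $\lambda>1$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is a constant $C=C(\lambda,\varepsilon)$ such that, for every separable system satisfying~\eqref{eq:lambda} and every $n\le\infty$,
\begin{equation}
P_n\le\Delta_n+\mu\left[(1+\varepsilon)\frac{x}{\ln(e+x)}+C\right].
\end{equation}
\item[(b)] For each $p_0<1$ there is an $x_0$ with the following property. Whenever $p\le p_0$ and $x\ge x_0$, some separable Rayleigh system satisfying~\eqref{eq:lambda} has a perfectly calibrated predictor with these values of $p$ and $\mu$, with $q_{th}=\mu$, and with
\begin{equation}
P_\infty\ge(1-\varepsilon)\,\mu\,\frac{x}{\ln x}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{IEEEproof}

The loss in (b) is not caused by the scanning order. The proof gives a finite system in which it is incurred by every rule that picks an accepted resource when one exists, including the rule that picks the lowest score. Maximizing over $p$ yields the sharp replacement for the bound $P_\infty\le q_{th}$ of~\cite[Cor.~1]{raina}.

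\begin{corollary}\label{cor:threshold}
Fix $\lambda>1$. As $q_{th}\to0$, the supremum over separable systems satisfying~\eqref{eq:lambda} and perfectly calibrated predictors is
\begin{equation}\label{eq:law}
\sup P_\infty=\bigl(\lambda-1+o(1)\bigr)\,q_{th}\,\frac{\ln(1/q_{th})}{\ln\ln(1/q_{th})}.
\end{equation}
The same holds if every resource must follow Clarke's model, with temporal correlation $J_0(\xi t)$ at lag $t$ for a fixed $\xi\in(0,\pi)$, and the window lengths are free.
\end{corollary}

We next ask when correlation costs nothing to first order.

\begin{thm}\label{thm:rare}
Fix $\lambda>1$ and $\rho\in(0,1)$. Consider sequences of separable systems satisfying~\eqref{eq:lambda}, with $|r_{ij}|\le\rho$ for $i\ne j$, along which $p\to0$.
\begin{enumerate}
\item[(a)] If $x\to0$, then $P_n\le\Delta_n+(1+o(1))\mu$, uniformly in $n\le\infty$.
\item[(b)] Every sequence of values $(p,\mu)$ with $p\to0$ and $\liminf x>0$ is eventually realized by such systems with $\liminf P_\infty/\mu>1$.
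\item[(c)] Suppose that $\mu\ge p^\kappa$ for a fixed $\kappa>0$ with $(1+\kappa)\rho^2<1$. If $np$ is bounded or $n=\infty$, then $P_n=(1+o(1))P_n^{\rm iid}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:rare}.\end{IEEEproof}

Thus the same parameter $x$ decides both whether a loss can occur and how large it can be. The correlation need not be weak, and $\Sigma$ may be singular. In a fixed fading model whose future is not perfectly predictable, a small threshold forces a small acceptance probability, which gives the following consequence.

\begin{corollary}\label{cor:fixed}
Fix a rate threshold with $P>0$ and a separable Rayleigh model satisfying~\eqref{eq:lambda}, with $|r_{ij}|\le\rho<1$ for $i\neq j$. Suppose that the largest canonical correlation $\varrho$ between the past and future samples of a resource is less than one. As $q_{th}\to0$, uniformly over perfectly calibrated predictors,
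\begin{equation}
P_\infty\le(1+o(1))\,\mu\le(1+o(1))\,q_{th}.
\end{equation}
If $\rho^2+\varrho^2<1$, then $P_\infty=(1+o(1))\mu$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. They are consistent because the systems approaching~\eqref{eq:law} are perfectly predictable, or become so as $q_{th}\to0$.

\section{Methodology}\label{sec:method}
\subsection{Gaussian Tools}
Let $\nu=\mathcal{CN}(0,I_d)$. Gradients and dot products refer to $\mathbb C^d=\mathbb R^{2d}$. We use three known facts.

\emph{1) Gaussian H\"older inequalities~\cite[Thm.~1]{cdp}:} Let $Z_1,\dots,Z_m$ be jointly Gaussian vectors with covariance $T=(T_{ij})$. Let $\cE_i$ be an event determined by $Z_i$, and let $a_i>0$. Then
\begin{equation}\label{eq:holder}
T\preceq\operatorname{diag}(a_iT_{ii})\ \Longrightarrow\ \PP\Bigl[\bigcap_i\cE_i\Bigr]\le\prod_i\PP[\cE_i]^{1/a_i}.
\end{equation}
More generally, the hypothesis gives $\EE\prod_if_i(Z_i)\le\prod_i\|f_i(Z_i)\|_{a_i}$ for $f_i\ge0$. If $T\succeq\operatorname{diag}(a_iT_{ii})$, the conclusions are reversed.

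\emph{2) Concentration~\cite{talagrand}:} For $G\subset\mathbb C^d$ and $t\ge t_G\triangleq\sqrt{\ln(1/\nu(G))}$,
\begin{equation}\label{eq:conc}
\nu\{z:\operatorname{dist}(z,G)>t\}\le e^{-(t-t_G)^2}.
\end{equation}

\emph{3) Complex Hermite expansion~\cite{ito,janson}:} Each $f\in L^2(\nu)$ is an orthogonal sum $\sum_{a,b\ge0}f_{ab}$, where $f_{00}$ is its mean and $f_{10}+f_{01}$ is its linear part. For $Z\sim\nu$ and $|r|\le1$,
\begin{equation}\label{eq:hermite}
\EE f\bigl(rz+\sqrt{1-|r|^2}\,Z\bigr)=\sum_{a,b}r^a\bar r^{\,b}f_{ab}(z).
\end{equation}
For smooth $f$, $\EE|\nabla f|^2=\sum_{a,b}2(a+b)\|f_{ab}\|_2^2$.

\subsection{Conditioning on One Resource}
Consider a separable system, a resource $j$, and a finite set $K\not\ni j$. For $i\in K$, put
\[
r_i=r_{ij},\qquad w_i=1-|r_i|^2,\qquad h_i(z)=\PP[\cA_i\mid X_j=z],\qquad g_i=w_ih_i,
\]
and define
\[
\sigma_j=\sum_{i\in K}r_i,\qquad M=\sum_{i\in K}g_i,\qquad V=\sum_{i\in K:\,w_i>0}|r_i|^2h_i .
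\]
Up to the weights $w_i$, $M(z)$ is the expected number of acceptances in $K$ given $X_j=z$.

\begin{lemma}\label{lem:cond}
With expectations taken over $z\sim\nu$ and $C=C(\lambda)$:
\begin{enumerate}
\item[(a)] $\PP[\text{no }i\in K\text{ is accepted}\mid X_j=z]\le e^{-M(z)/\lambda}$.
\item[(b)] If $w_i>0$, then for all $z,v\in\mathbb C^d$,
\[
g_i(z+v)\ge g_i(z)\exp\left(\frac{\nabla g_i(z)\cdot v-|r_i|^2h_i(z)|v|^2}{g_i(z)}\right).
\]
\item[(c)] We have $p(|K|-\lambda)\le\EE M\le p|K|$ and $\EE V\le(\lambda-1)p$. Moreover,
\[
\operatorname{Var}M+\EE|\nabla M|^2\le C\bigl(p+p^{3/2}|\sigma_j|^2\bigr),\qquad
\sum_{i\in K}\EE\bigl[g_i^2+|\nabla g_i|^2\bigr]\le|K|p^2+3\lambda p .
\]
\item[(d)] $\sum_{j\notin K}|\sigma_j|^2\le\lambda^2|K|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cond}.\end{IEEEproof}

Informally, the rate in Theorem~\ref{thm:sharp} arises as follows. Let $s=p|K|$. By~\eqref{eq:conc}, most of $\cB_j$ lies within squared distance about $\ln(1/(p\mu))$ of the typical values of $X_j$. By Lemma~\ref{lem:cond}, such a displacement cannot push $M$ much below $se^{-x/s}$. A mistake can therefore suppress all acceptances in $K$ only while $s\ln s\lesssim x$.

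\section{Results and Demonstration}\label{sec:demo}
\subsection{An Extremal System}\label{sec:extremal}
The worst correlation matrices spread the budget~\eqref{eq:row} evenly, as Gram matrices of equiangular tight frames do. The next lemma is auxiliary and we claim no novelty for it. Its proof adapts the Steiner construction of Fickus, Mixon and Tremain~\cite{steiner}.

\begin{lemma}\label{lem:flat}
For $\lambda>1$ and $\varepsilon\in(0,1)$, there is an increasing sequence of sizes $m$, with consecutive ratios tending to one, and there are $m\times m$ correlation matrices $\Sigma_m\preceq\lambda I$ with
\begin{equation}\label{eq:flat}
(1-\varepsilon)\frac{\lambda-1}{m}\le|r_{ij}|^2\le\frac{2\lambda}{m}\qquad(i\ne j).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:flat}.\end{IEEEproof}

Let $\Sigma$ be block diagonal with infinitely many blocks $\Sigma_m$. Let $(U_j)$ and $(W_j)$ be two independent circular Gaussian sequences, each with covariance $\Sigma$. The channel of resource $j$ alternates in time between $W_j$ and $U_j$, which makes it a stationary Rayleigh process. Take $k=2$ and $l=1$, so that the past is $(W_j,U_j)$ and the future is $W_j$.

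Given $p_0\in(0,1)$, set $P=(1-p_0)/2$ and choose $\gamma_{th}$ so that $\cO_j=\{|W_j|^2<c\}$, where $1-e^{-c}=P$. Fix $R$ with $1-e^{-R^2}\ge\max\{1/2,\ p_0/(1-P)\}$. For $p\le p_0$ and $\mu<P$, define $T>0$ and $c'\ge c$ by
\[
Pe^{-T}=p\mu,\qquad(1-e^{-R^2})e^{-c'}=p(1-\mu).
\]
Let $\cA_j$ be the union of the disjoint events
\begin{equation}
\mathcal G_j=\{|U_j|\le R,\ |W_j|^2\ge c'\},\qquad\cB_j=\{|U_j|^2\ge T,\ |W_j|^2<c\}.
\end{equation}
The predictor returns $\mu$ on $\cA_j$ and $(P-p\mu)/(1-p)\in(\mu,1)$ elsewhere. Since $\PP[\cA_j]=p$ and $\PP[\cA_j\cap\cO_j]=p\mu$, it is perfectly calibrated, and the threshold $q_{th}=\mu$ accepts exactly on $\cA_j$. Its mistakes occur when $|U_j|$ is very large, which drives the other $U_i$ in the block out of the disc of radius $R$.

\subsection{A Design Example}
Suppose that $r_{ij}=3^{-|i-j|}$. Every row of $\Sigma$ sums to at most $2$, so we may take $\lambda=2$ and $\rho=1/3$. For a target OP of $10^{-2}$, \eqref{eq:up2} shows that $q_{th}=6\times10^{-4}$ gives $P_\infty<9.3\times10^{-3}$, whatever the temporal model and the calibrated predictor. For a fixed Rayleigh model with $\varrho<1$, Corollary~\ref{cor:fixed} shows that this margin becomes unnecessary as the target tends to zero. If $\varrho^2<8/9$, the identity $P_\infty=\mu$ itself holds to first order.

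\section{Conclusion}\label{sec:conc}
We extended the calibrated OP formula of~\cite{raina} to correlated resources. Under separable correlation, the effect of dependence is governed by $x=(\lambda-1)p\ln(1/\mu)$. There is no first-order loss when $p,x\to0$ and pairwise correlations stay below one, and the worst loss is a factor $x/\ln x$ when $x$ is large.

Some limitations remain. The constant in Theorem~\ref{thm:sharp}(a) is not explicit, so Theorem~\ref{thm:general} is the one suited to numerical design. The extremal predictor is constructed, and we do not claim that training produces it. Without separability, \eqref{eq:up2} and~\eqref{eq:law} determine the worst case only up to a factor of order $\ln\ln(1/q_{th})$.

\appendix
\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Each term of~\eqref{eq:OP} is the probability of an intersection of events determined by distinct resources. The reverse form of~\eqref{eq:holder}, with all exponents $\lambda_-$, gives~\eqref{eq:low1}. With $\theta=(1-p)^{1/\lambda}$, the forward form gives
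\begin{equation}\label{eq:basic}
\PP[\cO_n,\ \tau\ge n]\le\Delta_n,\qquad\PP[\tau>i]\le\theta^i,\qquad b_{i+1}\le(p\mu)^{1/\lambda}\theta^i .
\end{equation}
By concavity, $1-\theta\ge p/\lambda$.

Let $a=(\lambda-1)\ln(p\mu)/\ln(1-p)$. Since also $b_{i+1}\le p\mu$, we have $b_{i+1}\le p\mu\min\{1,\theta^{i-a}\}$. Put $f=\lceil a\rceil-a$. Convexity gives $\theta^f\le1-f(1-\theta)$, so
\[
\sum_{i\ge0}\min\{1,\theta^{i-a}\}=\lceil a\rceil+\frac{\theta^f}{1-\theta}\le a+\frac{\lambda}{p}.
\]
The differences $\min\{1,\theta^{i-a}\}-(1-p)^i$ are nonnegative, and their sum is at most $a+(\lambda-1)/p$. As $pa\le(\lambda-1)\ln(1/(p\mu))$, this proves~\eqref{eq:up1}.

Next, $\sum_jb_j\le ip\mu+\theta^i$ for every integer $i\ge0$. Given $s\ge0$, write $s/p=i+f$ with $0\le f<1$. Averaging the bounds for $i$ and $i+1$ with weights $1-f$ and $f$ gives
\[
\sum_jb_j\le s\mu+\theta^i\bigl(1-f(1-\theta)\bigr)\le s\mu+e^{-s/\lambda}.
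\]
The choice $s=\lambda\ln(1/(\lambda\mu))$ proves~\eqref{eq:up2}.

\subsection{Proof of Lemma~\ref{lem:cond}}\label{app:cond}
(a) Given $X_j=z$, we have $X_i\sim\mathcal{CN}(r_iz,w_iI_d)$. Conditioning decreases the joint covariance, so it is still at most $\lambda I$. Apply~\eqref{eq:holder} with exponents $\lambda/w_i$ to the indices with $w_i>0$. The resulting bound is $\prod_i(1-h_i(z))^{w_i/\lambda}\le e^{-M(z)/\lambda}$.

(b) Write $\cA_i=\{X_i\in A\}$. Then
\[
\ln h_i(z)+\frac{|r_i|^2|z|^2}{w_i}=\ln\int_A(\pi w_i)^{-d}\exp\left(\frac{2\,y\cdot(r_iz)-|y|^2}{w_i}\right)dy .
\]
The right-hand side is convex in $z$ and so lies above its tangent planes. Hence
\[
\ln h_i(z+v)\ge\ln h_i(z)+\nabla\ln h_i(z)\cdot v-|r_i|^2|v|^2/w_i,
\]
which is the claim.

(c) The bounds on $\EE M$ and $\EE V$ follow from $\EE h_i=p$ and~\eqref{eq:row}. Expand $f=\mathbf 1_A$ and put $\omega_\ell=\sum_{a+b=\ell}\|f_{ab}\|_2^2$, so that $\sum_\ell\omega_\ell=p$. For some real standard Gaussian $Z$, we have $\omega_1=(\EE[\mathbf 1_AZ])^2$, and H\"older's inequality gives $\omega_1\le\sqrt3\,p^{3/2}$.

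By~\eqref{eq:hermite}, $M=\sum_{a,b}c_{ab}f_{ab}$ with $c_{ab}=\sum_iw_ir_i^a\bar r_i^{\,b}$. If $a+b=1$, then $|c_{ab}|\le|\sigma_j|+\lambda$ by~\eqref{eq:row}. We use the elementary bound
\begin{equation}\label{eq:elem}
(1-u)u^\alpha\le1/(\alpha+1)\qquad(0\le u\le1,\ \alpha\ge0).
\end{equation}
For $a+b=\ell\ge2$, it gives $w_i|r_i|^{\ell-2}\le2/\ell$, and so $|c_{ab}|\le2\lambda/\ell$. Therefore
\[
2\operatorname{Var}M\le\EE|\nabla M|^2\le2\omega_1(|\sigma_j|+\lambda)^2+4\lambda^2p .
\]
Similarly, $\EE g_i^2\le p^2+|r_i|^2p$, and by~\eqref{eq:elem}, $\EE|\nabla g_i|^2=w_i^2\sum_\ell2\ell|r_i|^{2\ell}\omega_\ell\le2|r_i|^2p$. Summing over $i$ completes (c).

(d) The numbers $\bar\sigma_j$ are entries of the vector $\Sigma\mathbf 1_K$, whose squared norm is at most $\lambda^2|K|$.

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}\label{app:upper}
Here $C$ denotes constants depending only on $\lambda$ and $\varepsilon\in(0,1)$. We first bound one dyadic range of indices.

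\begin{lemma}\label{lem:block}
If $s=mp\ge C$, then
\begin{equation}\label{eq:block}
\sum_{j=m+1}^{2m}b_j\le\mu\left[C\,\frac{x+\ln s}{s}+s\exp\left(-\frac sC\,e^{-(1+\varepsilon)x/s}\right)\right].
\end{equation}
\end{lemma}
\begin{IEEEproof}
The left-hand side is at most $s\mu$, so we may assume $x\le s^2$. Put $y=x+\ln s\le2s^2$ and $K=\{1,\dots,m\}$. By Lemma~\ref{lem:cond}(d), at most $\lambda^2my/s^2$ indices $j>m$ have $|\sigma_j|^2>s^2/y$. Together they contribute at most $\lambda^2\mu y/s$.

Fix any other $j\in(m,2m]$. Lemma~\ref{lem:cond}(c) gives $\operatorname{Var}M+\EE|\nabla M|^2\le Cps^2/y$. Choose $\delta\in(0,1)$ with $(1+\delta)^2/(1-\delta)\le1+\varepsilon$, and let $G$ be the closed set on which
\[
V\le(1+\delta)(\lambda-1)p,\qquad M\ge(1-\delta)s,\qquad|\nabla M|^2\le C'ps^2/y .
\]
By Markov's inequality, the first condition has probability at least $\delta/2$. By Chebyshev's inequality, the second fails with probability at most $C/\ln s$, which is at most $\delta/8$ for large $s$. The third fails with probability at most $\delta/8$ if the constant $C'$ is large. Thus $\nu(G)\ge\delta/4$.

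Let $t=\sqrt{\ln(s^2/(p\mu))}+\sqrt{\ln(4/\delta)}$. By~\eqref{eq:conc}, except with probability $p\mu/s^2$, we can write $X_j=z+v$ with $z\in G$ and $|v|\le t$. Since $p\ln(1/p)\le1$,
\[
(\lambda-1)pt^2\le(1+\delta)x+C\ln s .
\]
In particular $pt^2\le Cy$. Hence $|\nabla M(z)|\,t\le Cs$ and $V(z)t^2\le(1+\delta)^2x+C\ln s$.

Sum Lemma~\ref{lem:cond}(b) over $i$ and apply Jensen's inequality with weights $g_i(z)/M(z)$:
\[
M(z+v)\ge M(z)\exp\left(-\frac{|\nabla M(z)|\,t+V(z)t^2}{M(z)}\right)\ge\frac sC\,e^{-(1+\varepsilon)x/s}.
\]
The event $\cB_j$ is determined by $X_j$, and $\tau\ge j$ requires that no $i\in K$ be accepted. By Lemma~\ref{lem:cond}(a),
\[
b_j\le\frac{p\mu}{s^2}+p\mu\exp\left(-\frac sC\,e^{-(1+\varepsilon)x/s}\right).
\]
Summing over at most $m$ indices proves~\eqref{eq:block}.
\end{IEEEproof}

Let $\bar x=\max\{x,x_1\}$, where $x_1=x_1(\lambda,\varepsilon)$ is large. The right-hand side of~\eqref{eq:block} increases with $x$, so it remains valid with $\bar x$. Set
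\[
m_0=\left\lceil\frac{(1+2\varepsilon)\bar x}{p\ln\bar x}\right\rceil,\qquad s_u=2^um_0p,\qquad\eta=\frac{\varepsilon}{1+2\varepsilon}.
\]
For all integers $u\ge0$, we have $2^u\bar x/\ln\bar x\le s_u\le2^u\bar x$ and $e^{-(1+\varepsilon)\bar x/s_u}\ge\bar x^{\eta-1}$. Use $b_j\le p\mu$ for $j\le m_0$, and Lemma~\ref{lem:block} with $m=2^um_0$ for the remaining indices:
\[
\frac1\mu\sum_jb_j\le s_0+C\sum_{u\ge0}\frac{\bar x+\ln s_u}{s_u}+\sum_{u\ge0}2^u\bar x\exp\left(-\frac{2^u\bar x^\eta}{C\ln\bar x}\right)
\le(1+2\varepsilon)\frac{\bar x}{\ln\bar x}+C\ln\bar x .
\]
For large $x_1$, this is at most $(1+3\varepsilon)\bar x/\ln(e+\bar x)$. Add the fallback bound in~\eqref{eq:basic} and replace $\varepsilon$ by $\varepsilon/3$.

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
We use two classical results. In prime dimension $\pi_0$ there are $\pi_0+1$ mutually unbiased bases, that is, unitary matrices such that all entries of $B^*B'$ have modulus $\pi_0^{-1/2}$ whenever $B\ne B'$~\cite{mub}. If a graph has $E$ edges and is regular of degree $D\geq1$, then the edges of the complete graph on $v$ points can be partitioned into copies of it, for all large $v$ with $E\mid\binom v2$ and $D\mid v-1$~\cite{wilson}.

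\emph{1) A multiple of a projection.} Choose coprime integers $N,N'$ with $\lambda'=N/N'\in(1,\lambda)$ close to $\lambda$. For a primitive $N$th root of unity $\zeta$, let
\[
S_{ab}=\frac1{N'}\sum_{u=0}^{N'-1}\zeta^{u(a-b)},\qquad a,b\in\mathbb Z_N .
\]
This circulant matrix has unit diagonal, no zero entry, and eigenvalues $0$ and $\lambda'$.

\emph{2) Equalizing the nonzero entries.} Fix a small $\eta>0$. By the prime number theorem, for large $L$ we can assign to each pair $e=\{a,b\}$ a prime $\pi_e>N$, depending only on $|S_{ab}|$, with $L\le\pi_e|S_{ab}|^2\le(1+\eta)L$. For each $e$, choose matrices $B_{e,a}$, $a\in\mathbb Z_N$, from mutually unbiased bases in dimension $\pi_e$. Give the two elements of $e$ the same basis, and make all other choices distinct.

Put $B_a=\bigotimes_eB_{e,a}$, of size $\Pi=\prod_e\pi_e$. The matrix $S'$ with blocks $S_{ab}B_a^*B_b$ is unitarily equivalent to $S\otimes I$ and has identity diagonal blocks. For $e=\{a,b\}$, each row of block $(a,b)$ has $\Pi/\pi_e$ nonzero entries, each of squared modulus $\pi_e|S_{ab}|^2/\Pi$. Since $S$ is circulant, every row of $S'$ has the same number $D$ of nonzero off-diagonal entries. Their squared moduli sum to $\lambda'-1$, so each is within a factor $1+\eta$ of $(\lambda'-1)/D$.

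\emph{3) Spreading the entries.} The off-diagonal support of $S'$ is a $D$-regular graph, with $E$ edges, say. For large $v\equiv1\pmod{2E}$, partition the complete graph on $v$ points into copies of it. Each point lies in $g=(v-1)/D$ copies. Form the direct sum of one matrix $S'$ per copy, and group its $m=vg$ rows and columns by point. The diagonal blocks are $I_g$, and every other block has exactly one nonzero entry.

Conjugate each block by the unitary $g\times g$ Fourier matrix. The spectrum and diagonal blocks do not change. Every entry of every other block now has squared modulus within a factor $1+\eta$ of
\[
\frac{\lambda'-1}{Dg^2}=(1+o(1))\frac{\lambda'-1}{m}.
\]

\emph{4) Filling the diagonal blocks.} Take a $g\times g$ principal submatrix of a Sylvester--Hadamard matrix of order less than $2g$, and set its diagonal to zero. It is symmetric and has norm at most $\sqrt{2g}+1$. Add $\sqrt{(\lambda'-1)/m}$ times this matrix to each diagonal block. The perturbation has norm $\theta=O(v^{-1/2})$. Adding $\theta I$ and dividing by $1+\theta$ gives a correlation matrix of norm at most $\lambda'+2\theta$.

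If $\lambda-\lambda'$ and $\eta$ are small and $v$ is large, this norm is at most $\lambda$ and~\eqref{eq:flat} holds. The sizes $m=v(v-1)/D$ have consecutive ratios tending to one.

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}\label{app:lower}
Use the system of Section~\ref{sec:extremal} with $\varepsilon<1/2$. We begin with an estimate that is valid whenever $\mu\to0$, $m\to\infty$, and $s=mp$ is bounded away from zero.

Let $i\ne j$ lie in one block, and put $r=|r_{ij}|$. Since $T=\ln(P/(p\mu))$ and $\sqrt p\ln(1/p)$ is bounded, \eqref{eq:flat} gives
\begin{equation}\label{eq:rT}
r^2T\ge y\triangleq\frac{(1-\varepsilon)(\lambda-1)T}{m}\ge(1-\varepsilon-o(1))\frac xs,\qquad rT=o(\ln(1/\mu)).
\end{equation}
Given $U_j$, the variable $U_i-r_{ij}U_j$ is $\mathcal{CN}(0,1-r^2)$. The sequences $U$ and $W$ are independent, and $\PP[|W_i|^2\ge c'\mid\cO_j]\le e^{-c'}/P\le2p/P$. Hence
\[
\PP[\mathcal G_i\mid\cB_j]\le\frac{2p}{P}\,e^{-(\sqrt y-R)_+^2}.
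\]
Applying~\eqref{eq:holder} to $U_i,U_j$ with exponents $1+r$, and then~\eqref{eq:rT}, we eventually have
\[
\PP[\cB_i\mid\cB_j]\le e^{T-2T/(1+r)}\le e^{-T+2rT}\le p\sqrt\mu .
\]
A union bound over $i$ gives
\begin{equation}\label{eq:alone}
\PP[\cB_j,\text{ no other resource in the block is accepted}]\ge p\mu(1-s\vartheta),\qquad
\vartheta=\frac2Pe^{-(\sqrt y-R)_+^2}+\sqrt\mu .
\end{equation}

Now let $x\to\infty$ along any sequence with $p\le p_0$. Then $\mu\to0$. Choose $m$ from Lemma~\ref{lem:flat} so that $s=(1-2\varepsilon+o(1))x/\ln x$. By~\eqref{eq:rT} and $x\le(\lambda-1)\ln(1/\mu)$,
\[
s\vartheta\le x^{1-(1-\varepsilon)/(1-2\varepsilon)+o(1)}+x\sqrt\mu\to0 .
\]
The $m$ events~\eqref{eq:alone} in the first block are disjoint, and each forces an outage. Thus $P_\infty\ge(1-o(1))s\mu$, which proves (b) since $\varepsilon$ is arbitrary. When $n=m$, the same events force an outage for every rule that picks an accepted resource if one exists.

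\subsection{Proof of Theorem~\ref{thm:rare}}\label{app:rare}
We need a Poisson limit, and then a version of it conditioned on a rare event.

\begin{lemma}\label{lem:poisson}
Fix $\Lambda\ge1$ and $\rho'\in(0,1)$. Consider a sequence of finite separable families $(X_i)$ with $\Sigma\preceq\Lambda I$ and $|r_{ij}|\le\rho'$ for $i\ne j$. Let $\cE_i$ be determined by $X_i$ and have probability $u_i$. If $\max_iu_i\to0$ and $\sum_iu_i\to s<\infty$, then $\PP[\text{no }\cE_i\text{ occurs}]\to e^{-s}$.
\end{lemma}
\begin{IEEEproof}
Discard null events and let $N$ count the events that occur. The functional form of~\eqref{eq:holder} gives $\EE e^N\le\prod_i(1+e^\Lambda u_i)^{1/\Lambda}=O(1)$, so every moment of $N$ is bounded.

Let $\zeta$ be the supremum of $(\ln u)^2u^{1/(1+\rho')-1/2}$ over $0<u\le\max_iu_i^2$. Then $\zeta\to0$. Call a pair $i\ne j$ \emph{close} if $|r_{ij}|\ln(1/(u_iu_j))>\zeta^{1/4}$. By~\eqref{eq:row},
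\[
\sum_{\text{close pairs}}(u_iu_j)^{1/(1+\rho')}\le\zeta^{1/2}\sum_{i\ne j}|r_{ij}|^2\sqrt{u_iu_j}\le\zeta^{1/2}\Lambda\sum_iu_i\to0 .
\]
The left-hand side bounds $\sum_{\text{close}}u_iu_j$. By~\eqref{eq:holder}, it also bounds the probability of the event $\mathcal C$ that both members of some close pair occur.

Fix $t\ge1$. The $t$-element sets $J$ containing a close pair contribute at most $\EE[N^t\mathbf 1_{\mathcal C}]=o(1)$ to $\EE\binom Nt$, by the Cauchy--Schwarz inequality. They also contribute $o(1)$ to $\sum_J\prod_{i\in J}u_i$.

For any other $J$, put $\eta_i=\sum_{j\in J\setminus\{i\}}|r_{ij}|$. Then $\eta_i\ln(1/u_i)\le t\zeta^{1/4}$. By diagonal dominance, the correlation matrix of $J$ lies between $\operatorname{diag}(1-\eta_i)$ and $\operatorname{diag}(1+\eta_i)$. The two forms of~\eqref{eq:holder} give $\PP[\bigcap_{i\in J}\cE_i]=(1+o(1))\prod_{i\in J}u_i$, uniformly in $J$.

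Hence $\EE\binom Nt\to s^t/t!$ for each $t$, and $N$ converges in law to a Poisson variable with mean $s$.
\end{IEEEproof}

\begin{lemma}\label{lem:palm}
In the setting of Theorem~\ref{thm:rare}, let $p|K|\to s<\infty$ and $j\notin K$, and let $\cE$ be an event determined by $X_j$. Put $\beta=p+p^{3/2}|\sigma_j|^2$, and let $\mathcal N$ be the event that no $i\in K$ is accepted.
\begin{enumerate}
\item[(a)] If $\beta\ln(e/\PP[\cE])\to0$, then $\PP[\mathcal N\mid\cE]\le e^{-s}+o(1)$.
\item[(b)] If $\PP[\cE]\ge p^{1+\kappa}$ with $\kappa>0$ and $(1+\kappa)\rho^2<1$, then $\PP[\mathcal N\mid\cE]\to e^{-s}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By Lemma~\ref{lem:cond}(c) and Markov's inequality, for a large constant $C$ the closed set $G$ on which
\[
|M-\EE M|^2+|\nabla M|^2\le C\beta,\qquad V+\sum_i\bigl(g_i^2+|\nabla g_i|^2\bigr)\le Cp
\]
has $\nu(G)\ge1/2$. Let $t^2=4\ln(e/\PP[\cE])+\beta^{-1/2}$, so that $t\to\infty$ and $pt^2\le\beta t^2\to0$. By~\eqref{eq:conc}, the points farther than $t$ from $G$ have measure at most $e^{-t^2/4}=o(\PP[\cE])$.

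Consider a point $z'=z+v$ with $z\in G$ and $|v|\le t$. Lemma~\ref{lem:cond}(b) and $e^a\ge1+a$ give
\[
h_i(z')\ge u_i\triangleq g_i(z)+\nabla g_i(z)\cdot v-|r_i|^2h_i(z)|v|^2 .
\]
By the definition of $G$, $\sum_iu_i=s+o(1)$ and $u_i\le\sqrt{Cp}\,(1+t)=o(1)$, uniformly in $z'$.

Fix $\rho_0\in(0,1)$ with $\rho'=(\rho+\rho_0^2)/(1-\rho_0^2)<1$. Reset $u_i$ to zero if it is negative or if $|r_i|>\rho_0$. There are at most $\lambda/\rho_0^2$ indices of the second kind, so the sum is still at least $s-o(1)$. After scaling down if necessary, it is again $s+o(1)$.

Given $X_j=z'$, the vectors $(X_i-r_iz')/\sqrt{w_i}$ with $|r_i|\le\rho_0$ form a separable family. Its eigenvalues are at most $\lambda/(1-\rho_0^2)$ and its correlations have modulus at most $\rho'$. Gaussian measure has no atoms, so each corresponding $\cA_i$ contains an event determined by $X_i$ with conditional probability $u_i$. By Lemma~\ref{lem:poisson}, none of these smaller events occurs with conditional probability $e^{-s}+o(1)$. This is uniform in $z'$, because the lemma applies along every sequence of such points. The remaining parts of the $\cA_i$ have total conditional probability $\sum_i(h_i(z')-u_i)$, so
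\begin{equation}\label{eq:sandwich}
e^{-s}+s-\sum_{i\in K}h_i(z')-o(1)\le\PP[\mathcal N\mid X_j=z']\le e^{-s}+o(1).
\end{equation}
Averaging the upper bound over $X_j$ given $\cE$ proves (a).

(b) By~\eqref{eq:row}, $|\sigma_j|^2\le\lambda|K|$. Hence $\beta=O(\sqrt p)$, and the hypothesis of (a) holds. In view of the lower bound in~\eqref{eq:sandwich}, it suffices to show that $\sum_{i\in K}\PP[\cA_i\mid\cE]\le s+o(1)$.

For any $\alpha>0$, \eqref{eq:holder} applies to $\cA_i$ and $\cE$ with exponents $1+|r_i|^2/\alpha$ and $1+\alpha$. Thus
\[
\PP[\cA_i\mid\cE]\le p^{e_i},\qquad e_i=\frac{\alpha}{\alpha+|r_i|^2}-\frac{(1+\kappa)\alpha}{1+\alpha}.
\]
Since $(1+\kappa)\rho^2<1$, a small fixed $\alpha$ gives $e_i\ge c_0>0$ for all $i$. At most $\lambda p^{-c_0/2}$ indices have $|r_i|>p^{c_0/4}$, and they contribute at most $\lambda p^{c_0/2}$. For the others take $\alpha=p^{c_0/4}$. Then $e_i\ge1-(2+\kappa)\alpha$, so each contributes at most $(1+o(1))p$.
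\end{IEEEproof}

We now prove the three parts of the theorem.

\emph{Part (a).} Fix $\delta>0$ and a large integer $I$, and put $m=\lfloor\delta/p\rfloor$. For $0\le u<I$, take $K=\{1,\dots,um\}$. By Lemma~\ref{lem:cond}(d), all but $O(p^{-1/2})=o(m)$ indices $j\in(um,(u+1)m]$ have $|\sigma_j|^2\le p^{-1/2}$, and hence $\beta\le2p$. Since $p\ln(e/(p\mu))\to0$, Lemma~\ref{lem:palm}(a) applies to $\cE=\cB_j$ along any sequence of such indices. Therefore
\[
\sum_{j\le Im}b_j\le\mu\Bigl(\sum_{u<I}\delta e^{-u\delta}+o(1)\Bigr)\le\mu\Bigl(\frac{\delta}{1-e^{-\delta}}+o(1)\Bigr).
\]
Once $x\le1$, summing~\eqref{eq:block} over dyadic ranges gives $\sum_{j>Im}b_j\le C\mu\ln(I\delta)/(I\delta)$. Letting $I\to\infty$ and then $\delta\to0$ shows that $\limsup\sum_jb_j/\mu\le1$. The fallback term is at most $\Delta_n$.

\emph{Part (b).} Here $\mu\to0$. Use the system of Section~\ref{sec:extremal} with $p_0=1/2$ and $\varepsilon=1/4$, choosing $m$ so that $mp\to s$ for a fixed $s\in(0,1]$. By~\eqref{eq:flat}, its correlations are eventually smaller than $\rho$ in modulus. Since $\liminf x>0$, \eqref{eq:rT} shows that for small enough $s$ we eventually have $\vartheta\le1/4$ in~\eqref{eq:alone}. Lemma~\ref{lem:poisson} gives $\PP[\tau\le m]\to1-e^{-s}$. The blocks are i.i.d., so
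\[
\frac{P_\infty}{\mu}=\frac{\sum_{j\le m}b_j}{\mu\,\PP[\tau\le m]}\ge\frac{s-s^2/4}{1-e^{-s}}-o(1).
\]
The last fraction exceeds one because $1-e^{-s}\le s-s^2/2+s^3/6$.

\emph{Part (c).} Both $\cB_j$ and $\cO_j$ have probability at least $p^{1+\kappa}$. Fix $S<\infty$ and take $K=\{1,\dots,j-1\}$. Applying Lemma~\ref{lem:palm}(b) along subsequences on which $jp$ converges, we obtain, uniformly in $j\le S/p$,
\[
b_j=(1+o(1))\,p\mu(1-p)^{j-1},\qquad\PP[\cO_j,\ \tau\ge j]=(1+o(1))\,P(1-p)^{j-1}.
\]
Substitution into~\eqref{eq:OP} proves the claim when $np$ is bounded. It also gives $\liminf P_\infty/\mu\ge1-e^{-S}$ for every $S$. Finally, $\mu\ge p^\kappa$ implies $x\to0$, so part (a) supplies the matching upper bound.

\subsection{Proofs of Corollaries~\ref{cor:threshold} and~\ref{cor:fixed}}\label{app:cor}
\emph{Corollary~\ref{cor:threshold}.} The function $x/\ln(e+x)$ is increasing and $x\le(\lambda-1)\ln(1/\mu)$. Theorem~\ref{thm:sharp}(a) therefore gives
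\[
P_\infty\le(\lambda-1+o(1))\,\mu\,\frac{\ln(1/\mu)}{\ln\ln(1/\mu)}\qquad(\mu\to0).
\]
Since $\mu\le q_{th}$ and $\mu\ln(1/\mu)/\ln\ln(1/\mu)$ is increasing near zero, the upper bound follows. For the lower bound, use Theorem~\ref{thm:sharp}(b) with $\mu=q_{th}$ and with $p=p_0$ arbitrarily close to one.

In Clarke's model with $\xi<\pi$, the temporal spectrum vanishes on an interval. By the Szeg\H o--Kolmogorov formula, the one-step linear prediction error then tends to zero as $k\to\infty$. Take $l=1$, and let $W_j$ be the best linear prediction of the next sample, scaled to unit variance. Let $U_j$ be a unit-variance linear function of the past samples that is independent of $W_j$, using the same function for all $j$. These variables have the joint law used in Section~\ref{sec:extremal}.

Keep the events $\cA_j$ of that section, built with $\mu=(1-\varepsilon)q_{th}$. Let the predictor return the true conditional OP on $\cA_j$ and on its complement, so that it is perfectly calibrated. As $k\to\infty$, the true outage event differs from $\{|W_j|^2<c\}$ with vanishing probability. Hence the two scores and $P_\infty=\sum_{j\le m}b_j/\PP[\tau\le m]$ converge to their earlier values. For large $k$, the threshold $q_{th}$ accepts exactly on $\cA_j$, and the lower bound carries over as $\varepsilon\to0$.

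\emph{Corollary~\ref{cor:fixed}.} We may enlarge $\lambda$ and $\rho$ slightly so that $\lambda>1$ and $\rho>0$. Let $0<a<1-\varrho^2$ and $a'=1-\varrho^2/(1-a)>0$. Since $(1-a)(1-a')=\varrho^2$, the reverse form of~\eqref{eq:holder} applies to the past and future samples with exponents $a$ and $a'$. It gives
\[
p\mu=\PP[\cA_j\cap\cO_j]\ge p^{1/a}P^{1/a'}.
\]
Take any sequence of calibrated predictors with $q_{th}\to0$. Since $P$ is fixed and $\mu\le q_{th}$, this inequality forces $p\to0$. It also gives $\mu\ge p^\kappa$ eventually, whenever $1+\kappa>1/a$. Hence $x\to0$, and Theorem~\ref{thm:rare}(a) applies. If $\rho^2<1-\varrho^2$, we can choose $a$ and $\kappa$ with $(1+\kappa)\rho^2<1$, and Theorem~\ref{thm:rare}(c) applies.

\end{document}
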